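# Jamming and Critical Barrier Parameters for an Interior-Point Algorithm with Noisy Constraint Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point algorithm of Curtis, Dezfulian, and Wächter for optimization with noisy evaluations is analyzed when the barrier parameter $\mu$ is small relative to the noise level $\epsilon$. It is shown that too small a barrier parameter can make the algorithm fail. On a strongly convex quadratic program, arbitrarily small noise in the constraint values can hold the iterates forever near a vertex that is not a KKT point, even though the barrier stationarity measure becomes as small as $O(\mu)$. The exponent $p$ at which the choice $\mu=\epsilon^p$ begins to fail is determined. For the usual fraction-to-the-boundary parameters, it is $1$ under the Mangasarian–Fromovitz constraint qualification. Under linear independence, it is $2$ when that parameter is $1-\mu$, and it is infinite when that parameter is fixed.

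## 1 Introduction

Interior-point methods are standard tools for constrained optimization, and the ways in which they fail have been examined closely. Wächter and Biegler [14] showed that a class of line-search methods can stall away from any stationary point, a behavior known as jamming [2]. Mascarenhas [11] showed that long-step affine scaling can converge to a nonoptimal vertex of a degenerate linear program. With exact evaluations, global convergence guarantees are available for barrier methods that use a step decomposition and a slack reset [5, 7].

A more recent line of work allows bounded errors in the evaluations. Line searches with a relaxed Armijo condition have been analyzed for unconstrained problems [3], equality constraints [4, 13], and bounds [8]. Oztoprak and Byrd [12] treat noisy inequality constraints by sequential quadratic programming, which involves no barrier parameter. There are also stochastic interior-point methods, which assume exact constraints [9, 10] or average random estimates of them [16]. For inequality constraints with persistent deterministic noise, Curtis, Dezfulian, and Wächter [6] adapted the algorithm of [7]. They proved that, for a fixed barrier parameter, a stationarity measure for the barrier subproblem falls below a noise-dependent threshold.

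How small can that barrier parameter be? The experiments in [6] suggest that a value below the noise level gains little but does no harm, and those in [8] suggest that it can help when the constraints are exact bounds. To our knowledge, it has not been asked whether such a value can prevent the algorithm from approaching a KKT point of the original problem. We show that it can, and we determine when.

### 1.1 Contributions

Let $\epsilon$ be the noise level, let $\mu=\epsilon^p$ be the barrier parameter, and let $\eta_s$ be the fraction-to-the-boundary parameter. We find a critical exponent $p^*$ for the algorithm of [6]. If $p<p^*$, the KKT error that the algorithm attains vanishes with $\epsilon$. If $p>p^*$, that error can stay above a positive constant at every iterate, however small $\epsilon$ is. The exponent depends on whether the Mangasarian–Fromovitz (MFCQ) or linear independence (LICQ) constraint qualification holds.

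| $p^*$ | $\eta_s=1-\mu$ | $\eta_s$ fixed in $[0.99,1)$ |
|---|---|---|
| MFCQ | $1$ | $1$ |
| LICQ | $2$ | $\infty$ |

The first column corresponds to the rule $\eta_s=\max\{0.99,1-\mu\}$ used in [6] and in IPOPT [15]. Under the LICQ, therefore, this rule makes the algorithm less tolerant of noise than the constant $0.99$ does.

The guarantee for $p<1$ follows from a familiar descent argument. Our main contributions are the guarantees under the LICQ for barrier parameters below the noise level, and two examples of jamming. The examples are projection problems in two and three variables. Only their constraint values are noisy, and they work for every sequence of Hessian approximations within prescribed safeguards.

The results have some limits. They concern a fixed barrier parameter and worst-case noise. Our assumption on the Hessian approximations is stronger than that in [6], because we need constants that are independent of $\mu$. In the first column of the table, the upper and lower thresholds for $\mu$ differ by logarithmic factors.

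### 1.2 Notation

A subscript $k$ denotes an iteration and a superscript $(i)$ denotes a component. We write $e$ for the vector of ones, $S=\operatorname{diag}(s)$, $Y=\operatorname{diag}(y)$, and $[a]_+=\max\{a,0\}$ componentwise. The norm $\|\cdot\|$ is Euclidean, and $\|d\|_W^2=d^TWd$. As in [6], a bar marks a noiseless quantity. We also set
$$\Lambda:=\log(1/\mu)\quad\text{and}\quad\epsilon_\mu:=\epsilon+\mu.$$

### 1.3 Outline

Sections 2 and 3 state the problem and the algorithm. The guarantees are proved in Section 4, and the matching examples are given in Section 5. Section 6 contains concluding remarks.

## 2 Problem Description

Consider the problem
$$\min_{x\in\mathbb R^n}\ \bar f_0(x)\quad\text{s.t.}\quad\bar c_I(x)\le0,\tag{1}$$
where $\bar c_I$ has $q$ components. Let $\bar g_0=\nabla\bar f_0$, and let $\bar J_I$ be the Jacobian of $\bar c_I$.

**Assumption 2.1.** *The iterates and trial points lie in an open convex set $\mathcal X$. On $\mathcal X$, one has $\bar f_0\ge f_{\inf}$, the functions $\bar c_I$, $\bar g_0$, and $\bar J_I$ are bounded, and $\bar g_0$ and $\bar J_I$ are Lipschitz continuous. The algorithm uses functions $f_0,c_I,g_0,J_I$ that satisfy, on $\mathcal X$,*
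$$|f_0-\bar f_0|\le\epsilon,\quad\|c_I-\bar c_I\|\le\epsilon,\quad\|g_0-\bar g_0\|\le\sqrt\epsilon,\quad\|J_I-\bar J_I\|\le\sqrt\epsilon,$$
*where $\epsilon>0$ is known.*

This is the scaling of the errors in the experiments of [6]. Any four error bounds can be enlarged to have this form. We measure progress on (1) by the noiseless KKT error
$$\chi(x):=\|[\bar c_I(x)]_+\|+\inf_{y\ge0}\Big(\|\bar g_0(x)+\bar J_I(x)^Ty\|+\|Y\bar c_I(x)\|\Big).$$
The requirement $y\ge0$ is the source of the difficulty in this paper.

## 3 Algorithm Description, Fixed Barrier Parameter

For $z=(x,s)$ with $s>0$, define $c(z)=c_I(x)+s$ and the merit function
$$\phi(z,\tau)=\tau\Big(f_0(x)-\mu\sum_{i=1}^q\log s^{(i)}\Big)+\|c(z)\|.$$
At an iterate $z_k$, let $c_k=c(z_k)$, $g_k=(g_0(x_k),-\mu e)$, and $J_k=[\,J_I(x_k)\ \ S_k\,]$.

**Algorithm 1** ([6, Algorithm 1]). Choose $z_0$ with $s_0>0$ and $c(z_0)\ge0$, along with $\tau_{-1},\omega,\zeta>0$ and $\sigma,\delta_\tau,\eta_\phi,\eta_s\in(0,1)$. For $k=0,1,\dots$:

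1. Let $v_k$ minimize $\|c_k+J_kv\|$ over $v\in\operatorname{range}(J_k^T)$ with $\|v\|\le\omega\|J_k^Tc_k\|$.

2. Choose $W_k=\operatorname{diag}(H_k,\Sigma_k)$, and compute $d_k=(d_k^x,d_k^s)$ and $y_k$ from
$$W_kd_k+J_k^Ty_k=-g_k,\qquad J_kd_k=J_kv_k.\tag{2}$$
Set $u_k=d_k-v_k$ and $\hat d_k=(d_k^x,S_kd_k^s)$.

3. Set
$$\tau_k^{\rm trial}=\frac{(1-\sigma)(\|c_k\|-\|c_k+J_kv_k\|)}{g_k^Td_k+\frac12u_k^TW_ku_k},$$
or $\tau_k^{\rm trial}=\infty$ if the denominator is not positive. Set $\tau_k=\tau_{k-1}$ if $\tau_{k-1}\le\tau_k^{\rm trial}$, and otherwise set $\tau_k=\min\{(1-\delta_\tau)\tau_{k-1},\tau_k^{\rm trial}\}$. Let
$$\Delta m_k=-\tau_kg_k^Td_k+\|c_k\|-\|c_k+J_kv_k\|.$$

4. Let $\alpha_k^{\max}$ be the largest $\alpha\in(0,1]$ with $\alpha d_k^s\ge-\eta_se$. Let $\alpha_k$ be the first of $\alpha_k^{\max},\alpha_k^{\max}/2,\dots$ that satisfies
$$\phi(z_k+\alpha\hat d_k,\tau_k)\le\phi(z_k,\tau_k)-\eta_\phi\alpha\Delta m_k+(2+\zeta)(1+\tau_k)\epsilon.\tag{3}$$

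5. Set $x_{k+1}=x_k+\alpha_kd_k^x$ and $s_{k+1}=\max\{s_k+\alpha_kS_kd_k^s,\,-c_I(x_{k+1})\}$.

Our $y_k$ is called $y_{k+1}$ in [6]. We omit the two exact termination tests of [6]. Under the assumptions below, the first never holds, and the second gives $d_k=0$, so that the iterate simply repeats. Throughout, we take $\omega\ge\frac12$ and $\frac12\le\eta_s\le1-\mu$.

Step 5 is the *slack reset*. It ensures that $c_{k+1}\ge0$ and does not increase $\phi$. Dropping the range constraint in Step 1 does not change the optimal value there. Finally, the slack rows of (2) read
$$\Sigma_kd_k^s=\mu e-S_ky_k,\tag{4}$$
so a negative multiplier makes its slack grow.

## 4 Analysis of Algorithm 1

### 4.1 Discussion of Aims of Convergence Analysis

By (4), the multipliers are nonnegative once $\|\Sigma_kd_k^s\|\le\mu$. The line search can enforce this accuracy when $\mu$ is large relative to $\epsilon$. When $\mu$ is much smaller than $\epsilon$, the relaxation in (3) hides changes in the barrier term, and a different argument is needed.

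We use the growth of the slacks that have negative multipliers. Uninterrupted growth takes the iterates away from a non-KKT point, so the task is to determine how often noise can interrupt it. The *duration* of a set of iterations will mean the sum of their step sizes.

### 4.2 Assumptions and Well-Posedness

Our first assumption covers the primal choice $\Sigma_k=\mu I$, for which $\kappa=1$. It also covers the primal-dual choice with the multiplier safeguard of [15].

**Assumption 4.1.** *For some $\kappa_H,\kappa\ge1$ and all $k$, the matrix $H_k$ is symmetric with eigenvalues in $[1/\kappa_H,\kappa_H]$, and $\Sigma_k$ is diagonal with entries in $[\mu/\kappa,\kappa\mu]$.*

The next assumption is also made in [6].

**Assumption 4.2.** *There is $s_{\sup}$ such that $\|s_k\|\le s_{\sup}$ for all $k$.*

We use uniform versions of the two constraint qualifications. The second implies the first.

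**Assumption 4.3 (MFCQ).** *There is $\gamma>0$ such that $\|\bar J_I(x)^Ty\|\ge\gamma\|y\|$ for all $x\in\mathcal X$ and all $y\ge0$ supported on $\{i:\bar c_I^{(i)}(x)\ge-\gamma\}$.*

**Assumption 4.4 (LICQ).** *Assumption 4.3 holds without the restriction $y\ge0$.*

In this section, $C$ denotes a positive constant that may change from line to line. It depends only on the dimensions, the bounds in the assumptions, and $(\tau_{-1},\omega,\zeta,\sigma,\delta_\tau,\eta_\phi)$. It does not depend on $\epsilon$ or $\mu$, nor on $\eta_s$ unless we say so. We suppose that $\epsilon$ and $\mu$ are below a sufficiently small constant of the same kind.

Define
$$D_k:=\|d_k\|_{W_k}^2+\|c_k\|.$$
For any $d=(d^x,d^s)$, each of $\|d^x\|$, $\sqrt\mu\|d^s\|$, and $\|W_kd\|$ is at most $C\|d\|_{W_k}$. Also, $d_k$ minimizes $g_k^Td+\frac12\|d\|_{W_k}^2$ subject to $J_kd=J_kv_k$. The following lemma adapts standard estimates [6, 7], keeping track of $\mu$.

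**Lemma 4.1.** *Suppose that Assumptions 2.1 and 4.1–4.3 hold. Then, for all $k$:*

*(a) $\|y\|\le C\|J_k^Ty\|$ for all $y\ge0$, and for all $y$ if Assumption 4.4 holds;*

*(b) $\|v_k\|\le C\|c_k\|$, $\tau_k\ge1/C$, $\Delta m_k\ge D_k/C$, and $D_k\le C$;*

*(c) the line search terminates with $\alpha_k\ge C^{-1}\min\{1,\sqrt{\mu/D_k}\}$;*

*(d) $\chi(x_k)\le C(1+\|y_k\|)\sqrt{D_k+\epsilon_\mu}+C\|[-y_k]_+\|$.*

*Proof.* We drop the index $k$.

(a) If $\bar c_I^{(i)}(x)<-\gamma$, then $c\ge0$ gives $s^{(i)}\ge\gamma/2$. The corresponding part of $y$ therefore has norm at most $2\|Sy\|/\gamma$. Applying the constraint qualification to the remaining part gives
$$\|y\|\le C(\|\bar J_I^Ty\|+\|Sy\|)\le C\|J^Ty\|+C\sqrt\epsilon\|y\|,$$
and the last term can be absorbed.

(b) The first bound follows from the trust region. Compare $v$ with $-tJ^Tc$, where $t=\min\{\omega,\|J\|^{-2}\}$. This gives $\|c+Jv\|^2\le\|c\|^2-t\|J^Tc\|^2$. Since $c\ge0$, part (a) yields $\|c\|-\|c+Jv\|\ge\|c\|/C$.

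Next, $Ju=0$ and (2) give $u^T(g+Wd)=0$, so
$$g^Td+\tfrac12\|u\|_W^2=g^Tv-u^TWv-\tfrac12\|u\|_W^2\le g^Tv+\tfrac12\|v\|_W^2\le C\|c\|.$$
Thus every trial merit parameter is at least $1/C$, which bounds $\tau$ below. From $\tau\le\tau^{\rm trial}$ we obtain
$$\Delta m\ge\tfrac12\tau\|u\|_W^2+\sigma(\|c\|-\|c+Jv\|)\ge D/C,$$
where we used $\|d\|_W^2\le2\|u\|_W^2+C\|c\|$. Finally, $g^Td+\frac12\|d\|_W^2\le g^Tv+\frac12\|v\|_W^2\le C$ and $|g^Td|\le C\|d\|_W$, so $D\le C$.

(c) Let $\alpha\le\min\{1,1/(2\|d^s\|)\}$, so that $\alpha\le\alpha^{\max}$. Use Taylor's theorem, convexity of the norm, and $-\log(1+t)\le-t+t^2$ for $t\ge-\frac12$. These give
$$\phi(z+\alpha\hat d,\tau)-\phi(z,\tau)\le-\alpha\Delta m+C\alpha\sqrt{\epsilon D}+C\alpha^2D+2(1+\tau)\epsilon.$$
By Young's inequality, the two middle terms sum to at most $\zeta\epsilon+C\alpha^2D$. By (b), condition (3) then holds if also $\alpha\le1/C$. The claim follows because $\|d^s\|\le C\sqrt{D/\mu}$.

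(d) By (2), both $\|g_0(x)+J_I(x)^Ty\|$ and $\|Sy-\mu e\|$ are at most $C\sqrt D$. Moreover, $\|\bar c_I(x)+s\|\le D+\epsilon$. Now use the multiplier $[y]_+$ in the definition of $\chi$. ∎

### 4.3 Convergence Analysis

Condition (3) permits an error of order $\epsilon$ in every iteration, however short the step is. We need an error that is proportional to $\alpha_k$. We obtain one from a measure of infeasibility that the noisy reset cannot change:
$$V(z):=\|[\bar c_I(x)+s-\epsilon e]_+\|,\qquad\Phi_k:=\tau_k(\bar f_0(x_k)-f_{\inf})+V(z_k)\ge0.$$
Ignoring violations below the noise level is related to the optimistic feasibility of [4]. Here it is used only in the analysis.

**Lemma 4.2.** *Suppose that Assumptions 2.1 and 4.1–4.3 hold. Then, for all $k$,*
$$\Phi_{k+1}\le\Phi_k-\alpha_kD_k/C+C\alpha_k\epsilon_\mu.$$

*Proof.* Componentwise, $\bar c_I(x)+s-\epsilon e\le c(z)$. Hence $V(z)\le\|c(z)\|$, and a component that is reset contributes zero to $V$ both before and after the reset. Thus $V(z_{k+1})=V(z_k+\alpha_k\hat d_k)$. Since $c_k\ge0$, one also has $V(z_k)\ge\|c_k\|-C\epsilon$.

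The map $a\mapsto\|[a]_+\|$ is convex, monotone, and 1-Lipschitz. Therefore,
$$V(z_{k+1})\le(1-\alpha_k)V(z_k)+\alpha_k\|c_k+J_kd_k\|+C\alpha_k\sqrt{\epsilon D_k}+C\alpha_k^2D_k.$$
Add the Taylor bound for $\bar f_0$, and use $\tau_{k+1}\le\tau_k$ and $\mu|e^Td_k^s|\le C\sqrt{\mu D_k}$. The result is
$$\Phi_{k+1}-\Phi_k\le-\alpha_k\Delta m_k+C\alpha_k\big(\epsilon+\sqrt{\epsilon_\mu D_k}\big)+C\alpha_k^2D_k.$$
Lemma 4.1(b) and Young's inequality give the claim whenever $\alpha_k\le\alpha_*$, for a suitable constant $\alpha_*>0$.

If $\alpha_k>\alpha_*$, we use (3) instead. Together with $\log(1+t)\le t$ and the two bounds on $V$, it gives
$$\Phi_{k+1}-\Phi_k\le-\eta_\phi\alpha_k\Delta m_k+C\alpha_k\sqrt{\mu D_k}+C\epsilon.$$
Since $\epsilon\le\alpha_k\epsilon/\alpha_*$, the claim follows in the same way. ∎

The next three lemmas use the LICQ. The first limits how long a multiplier can remain negative.

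**Lemma 4.3.** *Suppose that Assumptions 2.1, 4.1, 4.2, and 4.4 hold. Then $\|y_k\|\le C$ for all $k$. Moreover, from some iteration onward, $s_k\ge\mu^2e/C$, and any sequence of consecutive iterations in which $y_k^{(i)}\le0$ for a fixed $i$ has duration at most $C\Lambda$.*

*Proof.* Lemma 4.1 and (2) give $\|y_k\|\le y_{\sup}$ for a constant $y_{\sup}$, as well as $\alpha_k\ge\sqrt\mu/C$. If $s_k^{(i)}\le\mu/(2y_{\sup})$, then (4) gives $(d_k^s)^{(i)}\ge1/(2\kappa)$. Each slack therefore eventually exceeds $\mu/(2y_{\sup})$. After that it never falls below $(1-\eta_s)\mu/(2y_{\sup})\ge\mu^2/C$.

If $y_k^{(i)}\le0$, then (4) gives $s_{k+1}^{(i)}\ge(1+\alpha_k/\kappa)s_k^{(i)}\ge\exp(\alpha_k/(2\kappa))s_k^{(i)}$. The bounds on the slacks now give the last claim. ∎

We next find long blocks of iterations over which the iterates move very little.

**Lemma 4.4.** *Suppose that Assumptions 2.1, 4.1, 4.2, and 4.4 hold. Let $T\ge1$ and $r:=T\sqrt{\epsilon_\mu}$. Then there are infinitely many disjoint blocks $\mathcal K$ of consecutive iterations, each of duration at least $T$ and containing an index $k_*$, such that the following hold with $y_*:=y_{k_*}$ and $\beta:=\|[-y_*]_+\|_\infty$:*

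*(a) $\sum_{k\in\mathcal K}\alpha_kD_k\le CT\epsilon_\mu$ and $\chi(x_{k_*})\le C(r+\beta)$;*

*(b) for all $k\in\mathcal K$,*
$$\|c_k\|+\|g_k+J_k^Ty_*\|\le Cr\quad\text{and}\quad\|y_k-y_*\|\le C(\|d_k\|_{W_k}+r).$$

*The constants do not depend on $T$.*

*Proof.* Since $\sum_k\alpha_k=\infty$, the iterations can be partitioned into blocks with durations in $[T,2T]$. Summing Lemma 4.2 and using $\Phi_k\ge0$ shows that infinitely many blocks satisfy the first bound in (a). Such a block contains $k_*$ with $D_{k_*}\le C\epsilon_\mu$. Lemmas 4.1(d) and 4.3 then give the second bound.

By the Cauchy–Schwarz inequality, $\sum_{\mathcal K}\alpha_k\sqrt{D_k}\le Cr$. Also,
$$\|S_kd_k^s\|=\|J_kv_k-J_I(x_k)d_k^x\|\le C\sqrt{D_k}.$$
Thus the steps $\alpha_k\hat d_k$ have total length at most $Cr$ over $\mathcal K$.

It remains to account for the resets, which only increase slacks. If $k<l$ lie in $\mathcal K$ and $s_l^{(i)}$ is produced by a reset, then
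$$s_l^{(i)}=-c_I^{(i)}(x_l)\le-c_I^{(i)}(x_k)+Cr+2\epsilon\le s_k^{(i)}+Cr.$$
Considering the last reset of each component between two indices shows that $\|z_k-z_l\|\le Cr$ for all $k,l\in\mathcal K$.

The first bound in (b) holds at $k_*$ by (2), so it holds throughout $\mathcal K$ by Assumption 2.1. The second follows from Lemma 4.1(a) and
$$J_k^T(y_k-y_*)=-W_kd_k-(g_k+J_k^Ty_*).\qquad∎$$

Our last lemma exploits a fixed $\eta_s$. After an interruption, the step sizes can recover only geometrically, and during the recovery a slack with a negative multiplier grows doubly exponentially. The proof works with reciprocals of the slacks, which are familiar from the study of continuous trajectories [1].

**Lemma 4.5.** *Suppose that Assumptions 2.1, 4.1, 4.2, and 4.4 hold. Then there are constants $C_1,C_2,\nu$, which may depend on $\eta_s$, with the following property. If $T=C_1\Lambda^{\nu+1}$, then every sufficiently late block in Lemma 4.4 has $\beta\le C_2r$.*

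*Proof.* In this proof, constants may depend on $\eta_s$, but not on $T$. Take a block late enough for Lemma 4.3 to apply. Let $M\ge2$ be a sufficiently large constant, and suppose that $\beta\ge M^{2q}r$. It suffices to show that $T\le C\Lambda^{\nu+1}$.

Fix $i$ with $y_*^{(i)}=-\beta$. One of the $q$ intervals $(\beta M^{-2l},\beta M^{-2l+2})$, $l=1,\dots,q$, contains none of the numbers $|y_*^{(j)}|$. Hence there is $b\in[Mr,\beta/M]$ such that every index $j$ is either *large*, meaning $|y_*^{(j)}|\ge Mb$, or *small*, meaning $|y_*^{(j)}|\le b/M$. The index $i$ is large.

Call $k\in\mathcal K$ *calm* if $\|d_k\|_{W_k}\le b$. For $M$ large enough, Lemma 4.4(b) gives
$$y_k^{(j)}/y_*^{(j)}\in[\tfrac12,\tfrac32]\quad\text{for calm }k\text{ and large }j.\tag{5}$$

For large $j$, define $\ell_k^{(j)}:=\mu/(s_k^{(j)}|y_*^{(j)}|)$. By (4), $(d_k^s)^{(j)}$ equals $1-y_k^{(j)}/(|y_*^{(j)}|\ell_k^{(j)})$ times a factor in $[1/\kappa,\kappa]$. For $a\ge-\eta_s$, one has $1/(1+a)\le1+[-a]_+/(1-\eta_s)$. Since resets can only decrease $\ell^{(j)}$, it follows that
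$$\ell_{k+1}^{(j)}\le\ell_k^{(j)}+C\alpha_k[y_k^{(j)}]_+/|y_*^{(j)}|\quad\text{for all }k\in\mathcal K.\tag{6}$$
If $k$ is calm, $j$ is large, and $y_*^{(j)}<0$, then (5) gives
$$\frac1{\ell_{k+1}^{(j)}}\ge\frac1{\ell_k^{(j)}}\bigg(1+\frac{\alpha_k}{2\kappa}\Big(1+\frac1{\ell_k^{(j)}}\Big)\bigg)\quad\text{and}\quad b\ge\|d_k\|_{W_k}\ge\frac{\sqrt\mu}{C\ell_k^{(j)}}.\tag{7}$$

*Step 1: iterations that are not calm.* Set $h:=\sqrt\mu/b$. We claim that if $k$ is not calm, then $\ell_{k+1}^{(j)}\le Ch$ for some large $j$. Dropping the index $k$, we have from $Ju=0$ that
$$\|u\|_W^2=-u^TWv-(u^x)^T\big(g_0(x)+J_I(x)^Ty_*\big)+\mu e^Tu^s-y_*^TSu^s.$$
By Lemmas 4.1(b) and 4.4(b), and since $\sqrt\mu\le r$, the first three terms are at most $Cr\|u\|_W$. In the last term, the small indices contribute at most $C(b/M)\|u\|_W$, because $Su^s=-J_I(x)u^x$. A large index $j$ contributes at most $C\sqrt\mu\|u\|_W/\ell^{(j)}$. Since $\|v\|_W\le Cr$ and $r\le b/M$, we obtain
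$$b<\|d\|_W\le Cb/M+C\sqrt\mu\Big/\min_{j\text{ large}}\ell^{(j)},$$
where $C$ does not depend on $M$. For $M\ge2C$, this gives $\ell_k^{(j)}\le Ch$ for some large $j$. The claim follows from $\ell_{k+1}^{(j)}\le\ell_k^{(j)}/(1-\eta_s)$.

*Step 2: calm iterations.* Write $\ell_k:=\ell_k^{(i)}$ and $\psi_k:=\log(1+\ell_k)$. By (7), $\psi_k$ decreases in calm iterations. Let $\mathcal R=\{k',\dots,k''-1\}$ be a maximal sequence of consecutive calm iterations in $\mathcal K$, and let $t$ be its duration. By (5) and Lemma 4.3, $t\le C\Lambda$. We claim that, unless $k'$ is the first index of $\mathcal K$,
$$t\le C\Lambda^\nu(\psi_{k'}-\psi_{k''})+Cb^{-2}\sum_{k\in\mathcal R}\alpha_kD_k.\tag{8}$$

By Step 1, some large $j$ has $\ell_{k'}^{(j)}\le Ch$. If $y_*^{(j)}<0$, then (7) gives $\ell_k^{(j)}\le Ch$ and $D_k\ge b^2/C$ throughout $\mathcal R$. This proves (8).

Suppose instead that $y_*^{(j)}>0$, and let $t_k=\sum_{l=k'}^{k-1}\alpha_l$. By (5) and (6), $\ell_k^{(j)}\le C(h+t_k)$ on $\mathcal R$. In addition, $\alpha_k\le4\kappa\ell_k^{(j)}$ there. This is trivial if $\ell_k^{(j)}>\frac14$. Otherwise $(d_k^s)^{(j)}\le-1/(4\kappa\ell_k^{(j)})$, and it follows from the fraction-to-the-boundary rule. Also, (7) for the index $i$ gives $h\le C\ell_{k'}$.

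For $k'\le k\le k''$, define $w_k:=1+t_k/\ell_{k'}$ and $\pi_k:=\ell_{k'}/\ell_k=s_k^{(i)}/s_{k'}^{(i)}$. The preceding bounds, (7), and Lemma 4.3 give a constant $C_0\ge1$ such that
$$w_{k+1}\le C_0w_k,\qquad\pi_{k+1}\ge\pi_k+\frac{w_{k+1}-w_k}{2\kappa}\pi_k^2,\qquad1\le\pi_k\le C\mu^{-2}.$$
Let $G=C_0+4\kappa$ and $\nu=\log_2G$. For $m\ge0$, let $k_m$ be the first index with $w_k\ge G^m$, when there is one. Then $w_{k_m}\le C_0G^m$, so $w_{k_{m+1}}-w_{k_m}\ge4\kappa$, and hence $\pi_{k_{m+1}}\ge2\pi_{k_m}^2$.

It follows that $2\pi_{k_m}\ge2^{2^m}$, which forces $2^m\le C\Lambda$. Consequently $w_{k''}\le C\Lambda^\nu$. Together with $t\le C\Lambda$, this yields
$$a:=\frac t{2\kappa}\Big(1+\frac1{\ell_{k'}}\Big)\le C\Lambda^\nu.$$
By (7), $\ell_{k''}\le\ell_{k'}/(1+a)$. Therefore,
$$\psi_{k'}-\psi_{k''}\ge\frac{\ell_{k'}-\ell_{k''}}{1+\ell_{k'}}\ge\frac t{2\kappa(1+a)},$$
which again proves (8).

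*Step 3: summation.* By Lemma 4.4(a) and $b\ge r$, one has $b^{-2}\sum_{\mathcal K}\alpha_kD_k\le C$. The iterations that are not calm thus have total duration at most $C$. In each of them, $[y_k^{(i)}]_+\le\|y_k-y_*\|\le CD_k/b$. By (6) and $\beta\ge b$, they increase $\psi$ by at most $C$ in total.

At the start of $\mathcal K$ one has $\psi\le C\Lambda$, since $s_k\ge\mu^2e/C$ and $\beta\ge\sqrt\mu$. As $\psi\ge0$, its total decrease over the calm iterations is at most $C\Lambda$. Sum (8), and add $C\Lambda$ for a possible initial calm sequence. This gives $T\le C\Lambda^{\nu+1}$, as required. ∎

We can now prove our guarantees.

**Theorem 1.** *Suppose that Assumptions 2.1, 4.1, and 4.2 hold.*

*(a) If Assumption 4.3 holds and $\mu\ge C\epsilon$ for a sufficiently large $C$, then*
$$\liminf_{k\to\infty}\chi(x_k)\le C\sqrt\mu.$$

*(b) If Assumption 4.4 holds, then*
$$\liminf_{k\to\infty}\chi(x_k)\le C\log(1/\mu)\Big(\sqrt\mu+\frac\epsilon{\sqrt\mu}\Big).$$

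*(c) If Assumption 4.4 holds, then, with $C$ and $\nu$ allowed to depend on $\eta_s$,*
$$\liminf_{k\to\infty}\chi(x_k)\le C\log^{\nu+1}(1/\mu)\sqrt{\epsilon+\mu}.$$

*Proof.* (a) Suppose that $D_k>\mu/\kappa$ for all large $k$. Lemma 4.1 then gives $\alpha_k\Delta m_k\ge\mu/C$. It also shows that $\tau_k$ is eventually constant, since each change multiplies $\tau_k$ by at most $1-\delta_\tau$. If $\mu/\epsilon$ is large enough, (3) makes $\phi$ decrease by a fixed amount in every late iteration. This is impossible because $\phi$ is bounded below on the iterates.

Hence $D_k\le\mu/\kappa$ infinitely often. For such $k$, one has $\|\Sigma_kd_k^s\|\le\sqrt{\kappa\mu D_k}\le\mu$, so $y_k\ge0$ by (4). Lemma 4.1(a) bounds $y_k$, and Lemma 4.1(d) gives the result.

(b) Apply Lemma 4.4 with $T=C\Lambda$ exceeding the duration bound in Lemma 4.3. Consider a late block with $\beta>0$, and let $y_*^{(i)}=-\beta$. Some $k\in\mathcal K$ has $y_k^{(i)}>0$, so $\beta\le C(\sqrt{D_k}+r)$. By Lemmas 4.1(c) and 4.4(a),
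$$\min\{D_k,\sqrt{\mu D_k}\}\le C\alpha_kD_k\le CT\epsilon_\mu.$$
Since $\sqrt{\epsilon_\mu}\le\epsilon_\mu/\sqrt\mu$, we get $r+\beta\le CT\epsilon_\mu/\sqrt\mu$. This bound also holds when $\beta=0$. Now apply Lemma 4.4(a).

(c) Combine Lemmas 4.4(a) and 4.5. ∎

## 5 Examples of Jamming

In both examples, $\bar f_0$ is half the squared distance to a point and $\bar c_I(x)=-Bx$. The objective, its gradient, and the Jacobian are evaluated exactly. The matrices $W_k$ may be chosen in any way that satisfies Assumption 4.1.

Within the proofs we drop the iteration index, and subscripts denote components. System (2) becomes
$$B^Ty=\bar g_0(x)+Hd^x,\qquad\Sigma d^s=\mu e-Sy,\qquad Bd^x=Sd^s-Jv.\tag{9}$$
Constants may depend on $\kappa$, $\kappa_H$, and $(\tau_{-1},\omega,\zeta,\sigma,\delta_\tau,\eta_\phi)$.

### 5.1 A Nondegenerate Vertex

Let $\theta=1/(4\kappa_H^2)$, and consider
$$\min_{x\in\mathbb R^2}\ \tfrac12\|x-(-1,\theta)\|^2\quad\text{s.t.}\quad Bx\ge0,\qquad B=L\begin{bmatrix}1&0\\1&\theta\end{bmatrix},\tag{10}$$
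where $L$ is large enough that $\sigma_{\min}(B)^2\ge2$. Assumption 4.4 holds, and the solution is $(0,\theta)$. At the vertex $x=0$, the multipliers are $B^{-T}\bar g_0(0)=(2,-1)/L$.

Given $K\ge1$, let $w=K\sqrt\mu\,(5,1)$, and define
$$c_I(x)=\begin{cases}-Bx+w&\text{if }\|Bx\|_\infty\le\mu,\\-Bx&\text{otherwise.}\end{cases}\tag{11}$$

**Theorem 2.** *Suppose that Assumption 4.1 holds. There are positive constants $\rho,K,C,\mu_0$ with the following property. Let $\mu\le\mu_0$, $\eta_s=1-\mu$, and $\epsilon\ge C\sqrt\mu$. Apply Algorithm 1 to (10)–(11) from a point with*
$$s_0=Bx_0\in\Omega:=\{s:\ 4K\sqrt\mu\le4s^{(2)}\le s^{(1)}\le\rho\}.$$
*Then the noise is at most $\epsilon$, one has $\|z_k\|\le C\sqrt\mu$ for all $k\ge2$, and $\chi(x_k)\ge\theta/2$ for all $k$.*

*Proof.* We take $\rho$ small, $K$ large, and then $\mu_0$ small. The constants in $O(\cdot)$ do not depend on these choices. We show that three iterations lead from $\Omega$ back to $\Omega$. We first suppose that $\alpha^{\max}$ is accepted each time, and verify this afterward.

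In each of the three iterations, $s=Bx$, $\|x\|\le\rho$, and $\|c\|\le1$. The vector $(B^{-1}c,0)$ has norm at most $\frac12\|B^Tc\|\le\omega\|J^Tc\|$, so $Jv=-c$. Comparing $d$ with this vector in the quadratic program that $d$ solves gives $d^x=O(1)$. Then $y=O(1)$ by (9). It follows from (9) that
$$\begin{aligned}c=0\text{ and }s_i\ge K\sqrt\mu&\ \Longrightarrow\ |y_i|\le\frac\mu{s_i}+\frac{\kappa\mu|(Bd^x)_i|}{s_i^2}=O(1/K),\\ s_i\le2\rho\mu&\ \Longrightarrow\ 0\le d_i^s\le2\kappa.\end{aligned}\tag{12}$$
Write $N=H^{-1}$ for the inverse of the current Hessian approximation.

*First iteration.* Here $s\in\Omega$ and $c=0$. By (9) and (12),
$$-Sd^s=BN(\bar g_0(x)-B^Ty)=L\begin{bmatrix}N_{11}-\theta N_{12}\\N_{11}-\theta^2N_{22}\end{bmatrix}+O(\rho+1/K).$$
Since $\theta\|N\|\le N_{11}/4$, both components lie in $[\frac23LN_{11},\frac43LN_{11}]$. As $s_1\ge4s_2$, the second slack determines $\alpha^{\max}$, and $\alpha^{\max}=O(\rho)$. The new slacks satisfy $s_2^+=\mu s_2$ and $s_1/2\le s_1^+\le s_1$. There is no noise at the new point.

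*Second iteration.* Now $K\sqrt\mu\le s_1\le\rho$, $s_2\le\rho\mu$, and $c=0$. With $G=BNB^T$, (9) gives $G^{-1}Sd^s=y-B^{-T}\bar g_0(x)$. By (12), its first row is
$$(G^{-1})_{11}s_1d_1^s=-2/L+O(\rho+1/K+\mu)\le-1/L.$$
Since $0<(G^{-1})_{11}=O(1)$ and $d_2^s\ge0$, the first slack determines $\alpha^{\max}$, and again $\alpha^{\max}=O(\rho)$. Hence $s^+=Bx^+\le2\rho\mu e\le\mu e$. At the new point the noise is present, no slack is reset, and $c=w$.

*Third iteration.* By (12), $0\le d^s\le2\kappa e$, so $\alpha^{\max}=1$. The trial slack $\tilde s=s+Sd^s$ is positive and $O(\mu)$. By (9), $Bx^+=\tilde s+w$. There is no noise at $x^+$, so the reset gives $s^+=Bx^+=\tilde s+w$. For small $\mu$, this vector lies in $\Omega$.

*Acceptance of the steps.* In the first two iterations, $\Delta m=\tau\|d\|_W^2$ and $\alpha d_i^s\in[\mu-1,2\kappa]$. The change in $\phi$ is therefore at most
$$-\alpha\Delta m+\tfrac12\kappa_H\alpha^2\Delta m+O(\mu\Lambda)+\|w\|.$$
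For small $\rho$, one has $\frac12\kappa_H\alpha\le1-\eta_\phi$. In the third iteration, both $\Delta m$ and the change in $\phi$ are $O(\|w\|)$. Thus, if $\epsilon\ge C\sqrt\mu$ with $C$ large enough, (3) holds in all three iterations and $\|w\|\le\epsilon$.

The three iterations therefore repeat forever, and $\|z_k\|=O(\|w\|)$ for $k\ge2$. Finally, for $y\ge0$, the second component of $\bar g_0(x)-B^Ty$ is at most $x_2-\theta$. Hence $\chi(x)\ge\theta-\rho\ge\theta/2$ at every iterate. ∎

### 5.2 A Degenerate Vertex

At a degenerate vertex, much less noise is enough. Consider
$$\min_{x\in\mathbb R^3}\ \tfrac12\|x-(-5,1,0)\|^2\quad\text{s.t.}\quad Bx\ge0,\qquad B=\begin{bmatrix}1&0&1\\1&0&-1\\0&1&-1\\0&1&1\end{bmatrix}.\tag{13}$$
The solution is $(0,1,0)$. Assumption 4.3 holds, because the first two components of $B^Ty$ sum to $e^Ty$.

Given $K\ge1$, let $Q=\{x:\|x\|_\infty\le2\kappa^2K\mu\}$. For $i=1,2$, let $P_i(x)=2\kappa K$ if $x^{(i)}<0$, and let $P_i(x)=0$ otherwise. Set $c_I=\bar c_I$ outside $Q$, and on $Q$ set
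$$c_I(x)=K\mu\begin{cases}(-1,\,P_1(x),\,P_2(x),\,-1)&\text{if }x^{(3)}\ge0,\\(P_1(x),\,-1,\,-1,\,P_2(x))&\text{if }x^{(3)}<0.\end{cases}\tag{14}$$

**Theorem 3.** *Suppose that Assumption 4.1 holds. There are positive constants $K,C,\mu_0$ with the following property. Let*
$$\mu\le\mu_0,\qquad\eta_s\ge1-\frac1{100\kappa^4},\qquad\epsilon\ge C\mu\log\frac1{1-\eta_s}.$$
*Apply Algorithm 1 to (13)–(14) from any $x_0\in Q$, with $s_0=\max\{\mu e,-c_I(x_0)\}$. Then the noise is at most $\epsilon$, and for all $k$ one has $x_k\in Q$, $s_k\le K\mu e$, and $\chi(x_k)\ge\frac12$.*

*Proof.* Here the constants in $O(\cdot)$ may depend on $K$. We write $o(1)$ for terms that become uniformly as small as desired when $K$ is taken large and then $\mu_0$ small. Let $\rho=1/(50\kappa^4)$ and $t=s/(K\mu)$. We analyze one iteration from a state with
$$x\in Q,\qquad x_3\ge0,\qquad t_1=t_4=1,\qquad t_2,t_3\le\rho.\tag{15}$$
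The case $x_3<0$ is its mirror image, obtained by negating $x_3$ and exchanging constraints $1\leftrightarrow2$ and $3\leftrightarrow4$.

*The normal step.* One has $B^TB=\operatorname{diag}(2,2,4)$, and $\xi=(1,-1,1,-1)$ spans $\operatorname{null}(B^T)$. The vectors $s$, $c$, and $v$ are $O(\mu)$, so $\xi^TJv=\xi^TSv^s=O(\mu^2)$.

The vector $((B^TB)^{-1}B^Tc,0)$ lies in the trust region and leaves a residual of norm $|\xi^Tc|/2$. With $\Pi$ the orthogonal projector onto $\operatorname{range}(B)$, it follows that
$$\|\Pi(c+Jv)\|^2+\tfrac14(\xi^Tc+\xi^TJv)^2\le\tfrac14(\xi^Tc)^2.$$
Hence
$$B^T(c+Jv)=O(\mu^{3/2}).\tag{16}$$

*The multipliers.* By (9), $\|d^x\|\le O(\mu)(1+\|d^s\|)$. Combining this with $g^Td+\frac12\|d\|_W^2\le g^Tv+\frac12\|v\|_W^2=O(\mu)$ gives $d^s=O(1)$ and $d^x=O(\mu)$. Thus $B^Ty=(5,-1,0)+O(\mu)$, that is,
$$(y_2,y_3,y_4)=(5-y_1,\ y_1-3,\ 2-y_1)+O(\mu).$$

Let $\lambda_i=\mu/\Sigma_{ii}\in[1/\kappa,\kappa]$, and define
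$$a_i:=-\frac{s_id_i^s}{K^2\mu}=\lambda_it_i\Big(t_iy_i-\frac1K\Big).$$
Multiplying the last equation of (9) by $\xi^T$ gives $a_1-a_4=a_2-a_3+o(1)$. Solving for $y_1$, we find
$$y_1=\frac{2\lambda_4+5\lambda_2t_2^2+3\lambda_3t_3^2}{\lambda_1+\lambda_4+\lambda_2t_2^2+\lambda_3t_3^2}+o(1).$$
The fraction lies in $[0,2]$, because $4\kappa\rho^2\le2/\kappa$. Therefore, up to $o(1)$,
$$0\le a_2\le5\kappa\rho^2,\qquad-3\kappa\rho^2\le a_3\le0,\qquad|a_1-a_4|\le8\kappa\rho^2.$$
Since $y_1+y_4=2+o(1)$, the number $a_{\max}:=\max\{a_1,a_4\}$ lies in $[1/\kappa,\,\kappa(1+8\rho^2)]$, again up to $o(1)$.

*The slacks.* For $i=2,3$, one has $-d_i^s/K\le5\kappa\rho+o(1)<a_{\max}$. For $i=1,4$, one has $-d_i^s/K=a_i$. Hence $\alpha^{\max}=\eta_s/(Ka_{\max})=o(1)$, and the scaled trial slacks are $t^+=t-\eta_sa/a_{\max}$. Using $1-\eta_s\le\rho/2$ and $\kappa^2\rho=1/(50\kappa^2)$, and absorbing the $o(1)$ terms, we obtain
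$$\max\{t_1^+,t_4^+\}\le0.67\rho,\qquad\max\{t_2^+,t_3^+\}\le\max\{t_2,t_3\}+\frac\rho{16\kappa^2}.\tag{17}$$
In addition, $|t_i^+-t_i|\le0.003$ for $i=2,3$.

At this trial step, the barrier term increases by at most $4\mu\log(1/(1-\eta_s))$. The other changes in $\phi$ are $O(\mu)$, as are $\Delta m$ and the noise. For $C$ large enough, the noise is therefore at most $\epsilon$, and (3) accepts $\alpha^{\max}$.

*The primal point.* Let $b=t^+-t+\alpha^{\max}c/(K\mu)$. By (9) and (16),
$$\frac{x^+-x}{K\mu}=\Big(\frac{b_1+b_2}2,\ \frac{b_3+b_4}2,\ \frac{b_1-b_2-b_3+b_4}4\Big)+o(1).$$
Since $c_1=c_4=0$, (17) gives $b_1,b_4\in[-1,-0.98]$. If $x_1\ge0$, then $|b_2|\le0.01$. If $x_1<0$, then $b_2$ is within $0.01$ of $2\kappa\eta_s/a_{\max}$, so $b_2\in[1.9,\,2.1\kappa^2]$. The same statements relate $b_3$ to $x_2$.

Consequently, each coordinate of $x$ decreases if it is nonnegative and increases if it is negative. The size of each change lies between $0.4K\mu$ and $2\kappa^2K\mu$. Thus $x^+\in Q$, and at most $5\kappa^2$ consecutive steps can leave the case in (14) unchanged.

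*Induction.* If $x_3^+\ge0$, the reset restores $t_1=t_4=1$ and leaves $t_2^+,t_3^+$ unchanged. If $x_3^+<0$, it sets $t_2=t_3=1$ and leaves $t_1^+,t_4^+$ unchanged.

The two smaller components of $t$ are therefore at most $0.67\rho$ after every change of case. They are also that small initially, when they equal $1/K$. Between changes of case, (17) keeps them below
$$0.67\rho+5\kappa^2\cdot\frac{\rho}{16\kappa^2}<\rho.$$
Hence (15) or its mirror image holds at every iterate.

Finally, for $y\ge0$, the second component of $\bar g_0(x)-B^Ty$ is at most $x_2-1$. Thus $\chi\ge\frac12$ on $Q$. ∎

### 5.3 Critical Exponents

Fix a constraint qualification and a rule for $\eta_s$. Call $p>0$ *safe* if the following holds for any fixed constants in the assumptions: with $\mu=\epsilon^p$, the supremum of $\liminf_k\chi(x_k)$ over all runs satisfying the assumptions tends to zero as $\epsilon\to0$.

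**Corollary 5.1.** *Consider Algorithm 1 under Assumptions 2.1, 4.1, and 4.2.*

*(a) Under the MFCQ, with $\eta_s=1-\mu$ or with $\eta_s$ fixed in $[0.99,1)$, every $p<1$ is safe and no $p>1$ is safe.*

*(b) Under the LICQ, with $\eta_s=1-\mu$, every $p<2$ is safe and no $p>2$ is safe.*

*(c) Under the LICQ, with $\eta_s$ fixed in $[\frac12,1)$, every $p$ is safe.*

*Proof.* The positive statements follow from the three parts of Theorem 1. The negative statement in (a) follows from Theorem 3 with $\Sigma_k=\mu I$ and $\kappa=1$, and that in (b) follows from Theorem 2. In both examples, the iterates and slacks are bounded independently of $\epsilon$ and $\mu$, so the assumptions hold with $\mathcal X$ a fixed ball. ∎

Three observations help to interpret these results.

- The examples are consistent with [6, Theorem 1]. At every third iterate in Theorem 2, and at every iterate in Theorem 3, the slacks and the noiseless constraint residual are $O(\mu)$. The estimates in the proofs then give $\bar d_k^x=O(\mu)$ and $\bar d_k^s=O(1)$ for the noiseless direction. The stationarity measure of [6] is therefore $O(\mu)$ at points that lie at a fixed distance from the unique solution.

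- Theorem 2 does not require the starting point to approach the vertex as the noise vanishes. Every $x_0$ with $0<4(Bx_0)^{(2)}<(Bx_0)^{(1)}<\rho$ is captured for all sufficiently small $\mu$. Moreover, every iterate is strictly feasible for the noiseless problem.

- In both examples, the reset raises slacks that the preceding steps had driven toward zero. The next steps drive them down again, and in doing so they undo the growth of the slacks that would let the iterates leave the vertex.

## 6 Conclusion and Future Work

We have shown that a barrier parameter that is too small for the noise can make the algorithm of [6] jam on a strongly convex problem, and we have determined the exponents at which this begins. The results suggest three precautions when constraint values are noisy. The parameter $\eta_s$ should be kept away from one. If degenerate points may be encountered, $\mu$ should be kept above a multiple of the noise level. A stopping test should also check the signs of the multipliers.

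Several questions remain open. We have not determined whether the logarithmic factors are necessary, or whether a fixed $\eta_s$ well below $0.99$ improves the exponent under the MFCQ. Our examples also use deterministic noise and start away from the central path. They do not show that jamming occurs with independent random errors, or when $\mu$ is decreased gradually from a well-centered point.
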